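# Convergent adaptation of force, impedance and trajectory without persistent excitation in feasible periodic tasks

Claude

*Autonomous unpublished manuscript*

*Li and Burdet derived error bounds for a robot with known dynamics that adapts its force, impedance and trajectory to an unknown, periodic, linear visco-elastic environment. This paper gives a controller for which these errors tend to zero whenever the desired force is produced by some periodic motion with square-integrable acceleration. It uses vanishing probing motions. It needs no force sensor, no persistent excitation and no sign or rank condition on the environment. Under white motor noise, with Sobolev smoothness $s$ of the impedance and $s+1$ of the desired motion, and with a growing feedback gain, the cumulative squared force error is $O(t^{1/(2s+1)}\log t)$. In the worst case, no sensorless controller improves this order by more than the logarithm.*

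## I. System dynamics

Consider a robot with operational coordinates $x\in\mathbb R^n$ and dynamics
$$M(x)\ddot x+C(x,\dot x)\dot x+G(x)=u+f+\sigma\dot W .\tag{1}$$
Here $u$ is the input, $f$ the contact force and $W$ a standard Brownian motion. The case $\sigma=0$ is the model of Li and Burdet [1].

The functions $M,C,G$ are known and smooth, with $\dot M=C+C^T$ and $\underline m I\preceq M\preceq\overline m I$, $\underline m>0$. The noise level $\sigma\ge0$ is known. Only $x$ and $\dot x$ are measured.

The environment and the desired force $F_d$ have a known period, which is taken as the unit of time. The contact force is
$$f=F^*+K_S^*x+K_D^*\dot x=\Theta^*\phi,\qquad \Theta^*=[F^*,K_S^*,K_D^*],\quad \phi=(1,x^T,\dot x^T)^T .$$
The unknown $\Theta^*(t)$ and the given $F_d(t)$ are bounded, measurable and periodic. The controller is given no bound on $\Theta^*$.

Write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the $L^2$ norm over a period. Fix an integer $s\ge1$. Let $H$ be the periodic Sobolev space $H^{s+1}$ of trajectories, and define its norm and the operator $A:H\to L^2$ by
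$$\|z\|_H^2=\Big|\int_0^1z\,dt\Big|^2+\|z^{(s+1)}\|^2,\qquad Az=K_S^*z+K_D^*\dot z .$$
The task is *feasible* if
$$F^*+Ax_d=F_d\quad\text{for some }x_d\in H.\tag{2}$$
For $s=1$ this is the hypothesis of [1] that a periodic desired trajectory exists, with its acceleration taken square integrable. From now on $x_d$ denotes the unique solution of least $H$-norm. Performance is measured by
$$R(t)=\int_0^t|f-F_d|^2d\tau .$$

The main result of [1] bounds the tracking error, the parameter errors and the increment of an auxiliary reference variable. It gives no rate and no bound on the reference trajectory itself. Its authors note that their analysis does not yield convergence of the learned force, stiffness, damping and reference, for which they invoke persistent excitation (PE). All four convergences are obtained below without PE, using a new trajectory law.

## II. Force and impedance adaptation

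The input has the structure used in [1], [2], built on the controller of Slotine and Li [3]. For a reference $x_r$ and a constant $\alpha>0$, put
$$e=x-x_r,\qquad\varepsilon=\dot e+\alpha e,\qquad\dot x_e=\dot x_r-\alpha e,$$
$$u=M\ddot x_e+C\dot x_e+G-\Gamma\varepsilon-\Theta\phi,\qquad\Theta=[F,K_S,K_D].\tag{3}$$
With $\widetilde\Theta=\Theta^*-\Theta$, the closed loop is
$$M\dot\varepsilon+C\varepsilon+\Gamma\varepsilon=\widetilde\Theta\phi+\sigma\dot W.\tag{4}$$

Time is divided into stages $[t_{j-1},t_j)$, $j\ge1$, with $t_0=0$. Stage $j$ lasts $\tau_j$ periods. For arbitrary constants $\gamma,\kappa>0$, it uses
$$\Gamma=\gamma(1+\sigma^2\tau_j),\qquad \Theta(t)=\Theta(t-1)+\kappa\,\varepsilon(t)\phi(t)^T .\tag{5}$$
This is the periodic adaptation of [1], [2], [4] without forgetting. Both gains are constant when $\sigma=0$.

There is one further change. At the start of stage $j$, the stored period of $\Theta$ is overwritten by an estimate $\overline\Theta_{j-1}$, with $\overline\Theta_0=0$. The next section defines $\tau_j$, $\overline\Theta_j$ and $x_r$.

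## III. Trajectory adaptation

The reference should solve (2), where $A$ is unknown and need not be invertible. The robot therefore probes around its current trajectory, with larger displacements in directions it has found to be compliant. This estimates $A$ with small *relative* error, which removes the dependence on the conditioning of $A$.

**Force readings.** The signal
$$Y(t)=M\dot x\big|_0^t-\int_0^t(u+C^T\dot x-G)\,d\tau$$
is computable from the measurements, as in the momentum observer of [5]. By (1), $dY=f\,dt+\sigma\,dW$.

Stage $j$ divides the period into $2^j$ cells of length $h_j=2^{-j}$. Let $\Pi_j$ be the $L^2$ projection onto the functions that are polynomials of degree less than $s$ on each cell. The *reading* of period $k$ is the function $\mathcal Y_k\in\operatorname{ran}\Pi_j$ with
$$\langle\mathcal Y_k,\psi\rangle=\int_k^{k+1}\psi^T(dY-F_d\,dt)\qquad\text{for all }\psi\in\operatorname{ran}\Pi_j .$$
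Integration by parts computes it without differentiating $Y$. A subscript $i$ will denote the $ns$ coefficients of such a function on cell $i$, in an orthonormal basis.

Trajectories are chosen in the spline space
$$S_j=\{z\in H:z^{(s+1)}\in\operatorname{ran}\Pi_j\},\qquad d_j=\dim S_j=ns2^j .$$
Let $P_j:H\to S_j$ be the orthogonal projection. The restrictions of elements of $S_j$ to cell $i$ form a space of dimension at most $n(2s+1)$. Let $L_iz$ be the coordinates of the restriction of $z$ in a basis of that space. Thus $L_i$ is onto.

**Schedule.** Set $a=1/(8s+2)$ and
$$\theta_j=j^{-a},\quad\lambda_j=\frac{h_j^s}{\theta_j},\quad N_j=\Big\lceil\frac{j\,2^{(2s+1)j}}{\theta_j^2}\Big\rceil,\quad\tau_j=2N_j+4d_j .$$
Stage $j$ returns a trajectory $r_j$ and a model $A_j$ of $A$. The model defines the norm
$$|z|_j^2=\|A_jz\|^2+\lambda_j^2\|z\|_H^2 .$$
Initially $r_0=0$, $A_0=0$, $\lambda_0=1$ and the reference is zero. Each stage consists of four steps, in which ties are resolved by fixed measurable rules.

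**1. Choose the probes.** Identify $S_j$ with $\mathbb R^{d_j}$ through a basis that is orthonormal for $|\cdot|_{j-1}$. Solve the convex design problem
$$\text{maximise }\sum_i\log\det(L_i\Sigma L_i^T)\quad\text{over }\Sigma\succeq0,\ \operatorname{tr}\Sigma=1.\tag{6}$$
Write $\Sigma=\sum_{l=1}^{d_j}\pi_l\zeta_l\zeta_l^T$ with orthonormal $\zeta_l$. Choose positive integers $n_l\ge\pi_lN_j$ with sum $N_j+d_j$.

**2. Move.** Follow each of the $2d_j$ references $r_{j-1}\pm h_j^s\zeta_l$ for $n_l$ *recorded* periods. Before each block, spend one *transition* period on $(1-\chi)r_{\rm old}+\chi r_{\rm new}$, where $\chi(\tau)=3\tau^2-2\tau^3$ for $0\le\tau\le1$. This defines a continuously differentiable $x_r$. In a recorded period $k$, write $x_r=r_{j-1}+z_k$.

**3. Fit the model.** Let $y_j$ be the mean of the recorded readings. With sums over the recorded periods, set
$$V_i=\sum_kL_iz_k(L_iz_k)^T,\qquad B_i=\sum_k\mathcal Y_{k,i}(L_iz_k)^TV_i^{-1}.$$
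Define $A_j:H\to\operatorname{ran}\Pi_j$ by $(A_jz)_i=B_iL_iP_jz$.

**4. Update.** Set
$$r_j=\arg\min_{r\in H}\ \|y_j+A_j(r-r_{j-1})\|^2+\lambda_j^2\|r\|_H^2 .\tag{7}$$
Since $A_j=A_jP_j$, the minimiser lies in $S_j$ and solves a finite linear system. Define $\widehat\Theta_j=[\widehat F,\widehat K_S,\widehat K_D]$ by
$$\begin{aligned}\widehat F&=F_d+y_j-A_jr_{j-1},\qquad \widehat K_Sv=A_jv,\\ 2\pi\widehat K_Dv&=\cos(2\pi t)\,A_j(v\sin2\pi t)-\sin(2\pi t)\,A_j(v\cos2\pi t)\end{aligned}\tag{8}$$
for constant vectors $v$. Let $\overline\Theta_j$ be the projection of $\widehat\Theta_j$ onto the $L^2$ ball of radius $\theta_j^{-1/2}$ about zero.

The resulting controller has the following properties, which are proved in the Appendix.

**Theorem 1 (convergence).** *Let $\sigma=0$ and let the task be feasible. From every initial state, as $t\to\infty$,*
$$x_r-x_d\to0,\qquad x-x_d\to0,\qquad\dot x-\dot x_d\to0,\qquad f-F_d\to0,$$
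*where the last limit is taken outside a null set of times. Moreover,*
$$\int_t^{t+1}\big(|F-F^*|^2+|K_S-K_S^*|^2+|K_D-K_D^*|^2+|\ddot x-\ddot x_d|^2\big)d\tau\to0,$$
*and $\int_t^{t+1}|u|^2d\tau$ is bounded.*

*Conversely, suppose that some motion has uniformly bounded $H^2$ norm over periods and satisfies $R(t)/t\to0$. Then the task is feasible with $s=1$.*

For $b>0$, let $\mathcal E(b)$ be the class of environments for which the task is feasible, $\|x_d\|_H\le b$, and $K_S^*,K_D^*$ have periodic $H^s$ norm at most $b$. This class contains singular and arbitrarily ill-conditioned operators $A$.

**Theorem 2 (rate).** *Let $\sigma\ge0$ and let the task be feasible. Almost surely, $r_j\to x_d$ in $H$, $\overline\Theta_j\to\Theta^*$ in $L^2$, and $R(t)/t\to0$. If the environment belongs to $\mathcal E(b)$, then almost surely*
$$R(t)\le Z\,t^{1/(2s+1)}\log t\qquad\text{for all }t\ge2 .$$
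*For a fixed initial state, every moment of the random variable $Z$ is bounded uniformly over $\mathcal E(b)$. The controller does not use $b$.*

**Theorem 3 (lower bound).** *Let $\sigma>0$. Consider any causal, possibly randomised, feedback from $(x,\dot x)$ whose closed loop has a global solution, unique in law, for each environment in $\mathcal E(b)$. Then*
$$\sup_{\mathcal E(b)}\mathbb E\,R(t)\ge c_0\,t^{1/(2s+1)}\qquad\text{for all }t\ge1,$$
*where $c_0>0$ depends only on $n,s,b,\sigma$.*

## IV. Discussion

### A. No persistent excitation

For periodic parameters, PE requires that for some $K$ the matrices $\sum_{k=0}^K\phi(t+k)\phi(t+k)^T$ be positive definite uniformly in $t$. In Theorem 1 they approach matrices of rank one, so PE fails.

Vanishing excitation is a classical device in stochastic adaptive control [6]. Chen [7] used it for almost sure convergence of discrete-time iterative learning with unknown system matrices. Exploration shaped by estimated curvature appears in bandit optimisation [8].

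Problem (6) is a cellwise form of the Kiefer–Wolfowitz design [9], and (7) is Tikhonov regularisation [10]. The new steps are the relative estimate of Lemma 2, whose statistical cost is nearly linear in the number of cells, and its propagation through finer meshes in Lemma 3.

### B. Loss of contact or damping

The scheme of [1], developed further and implemented in [11], recovers the reference by inverting $K_S+K_D\,d/dt$. This operator is initially zero in [1], and the analysis there does not control its inverse. With a forgetting factor $\beta>0$, a periodic steady state of that scheme also satisfies $\beta\Theta=\varepsilon\phi^T$. Perfect tracking is then possible only with $f=0$.

Here $A_j$ is never inverted without regularisation. Damping may be absent, and stiffness and damping may both vanish on part of the period. The equation $Az=0$ may have growing solutions, or many periodic ones. The same controller covers these cases provided (2) holds.

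### C. Force sensing

Earlier adaptive force controllers, such as [12], [13], rely on a measured force. A sensor can also be used here. Suppose that the robot has no motor noise and a sensor supplies $dY=f\,dt+\sigma\,dW$. With the constant gain $\Gamma=\gamma$, Appendix A applies in its noise-free form and the other arguments are unchanged. The limits in Theorem 1 then hold almost surely, together with Theorem 2.

### D. Limitations

A factor $\log t$ separates Theorems 2 and 3, and no optimality is claimed for $\sigma=0$. Under motor noise, $\Gamma$ grows linearly with time, and $R$ does not charge for control effort. The constants in the proofs are large, and the controller has not been tested on a robot.

## V. Appendix

Below, $c$ denotes constants that may change from line to line. They depend only on $n,s,\sigma,\alpha,\gamma,\kappa,\underline m,\overline m$, the initial state, and bounds on $|\Theta^*|$ and $\|x_d\|_H$. In the rate estimate they may also depend on $b$. Since $F^*=F_d-Ax_d$, they are uniform over $\mathcal E(b)$. With $\rho=2^s$, the schedule satisfies
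$$h_j^s\le\lambda_j\le\lambda_{j-1}\le\rho\lambda_j .$$

### A. Proof for the tracking error

**Lemma 1.** *The closed loop has a global solution. There is a random variable $\xi\ge0$ with $\mathbb P(\xi>y)\le e^{-y/c}$ such that, for all $j$,*
$$\int_0^{t_j}(|e|^2+|\dot e|^2)\,dt\le c\,(j/\theta_j+\xi).$$

*Proof.* Use the costs of [1],
$$J=J_e+J_c,\qquad J_e=\tfrac12\varepsilon^TM\varepsilon,\qquad J_c=\frac1{2\kappa}\int_{t-1}^t|\widetilde\Theta|^2d\tau,$$
with $J_c$ evaluated on the stored period. Within a stage, (5) gives
$$\dot J_c=\frac{|\widetilde\Theta|^2-|\widetilde\Theta+\kappa\varepsilon\phi^T|^2}{2\kappa}=-\varepsilon^T\widetilde\Theta\phi-\frac\kappa2|\varepsilon|^2|\phi|^2 .$$
By (4), Itô's formula and $\dot M=C+C^T$,
$$dJ=-\Big(\Gamma+\frac\kappa2|\phi|^2\Big)|\varepsilon|^2dt+\sigma\varepsilon^TdW+\frac{\sigma^2}2\operatorname{tr}M^{-1}dt.\tag{9}$$

Given the past, the stored $\Theta$ and $\ddot x_r$ are bounded over the next period. The closed loop on that period is therefore locally Lipschitz in the state. By (9), $J-n\sigma^2t/(2\underline m)$ is a local supermartingale that is bounded below on the period. Hence neither $\varepsilon$ nor $e$ explodes, and the solution is global.

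Now divide (9) by the nondecreasing gain $\Gamma$. The last term contributes at most $n/(2\underline m\gamma)$ per stage. Each overwriting before $t_j$ increases $J/\Gamma$ by at most $c/\theta_j$. Thus
$$\int_0^{t_j}|\varepsilon|^2dt\le cj/\theta_j+\mathcal M_{t_j},\qquad\mathcal M_t=\int_0^t\frac\sigma\Gamma\,\varepsilon^TdW .$$

Put $\xi=\sup_t\big(\mathcal M_t-\frac12\int_0^t|\varepsilon|^2\big)$, which is zero if $\sigma=0$. Otherwise $\langle\mathcal M\rangle_t\le(\sigma/\gamma)^2\int_0^t|\varepsilon|^2$, and the exponential martingale inequality gives $\mathbb P(\xi>y)\le e^{-\gamma^2y/\sigma^2}$.

It follows that $\int_0^{t_j}|\varepsilon|^2\le cj/\theta_j+2\xi$. Finally, $\varepsilon=\dot e+\alpha e$ implies
$$\int_0^t(|\dot e|^2+\alpha^2|e|^2)\le\int_0^t|\varepsilon|^2+\alpha|e(0)|^2 .\qquad∎$$

### B. Proof for the accuracy of one stage

**Lemma 2.** *There is a random variable $\Xi\ge\xi$ with $\mathbb P(\Xi>y)\le ce^{-y/c}$ such that, with $\delta_j^2=c\theta_j(1+\Xi/j)$, the following hold for all $j\ge1$ and $z\in H$:*
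$$\|(A_j-\Pi_jA)z\|\le\delta_j|z|_{j-1},\tag{10}$$
$$\|y_j-\Pi_jA(r_{j-1}-x_d)\|\le\delta_j\lambda_j.\tag{11}$$

*Proof. Approximation.* Taylor expansion on each cell gives
$$\|g-\Pi_jg\|\le h_j^s\|g^{(s)}\|.\tag{12}$$
The projection $P_j$ keeps the mean of $z$ and replaces $z^{(s+1)}$ by $\Pi_jz^{(s+1)}$. Put $w=z-P_jz$ and take a periodic $\psi$ with $\psi^{(s)}=\dot w$. Integration by parts and (12) yield
$$\|\dot w\|^2=|\langle w^{(s+1)},\psi-\Pi_j\psi\rangle|\le h_j^s\|z\|_H\|\dot w\|.$$
Since $w$ has mean zero, $\|w\|\le\|\dot w\|$. Hence
$$\|A(z-P_jz)\|\le ch_j^s\|z\|_H\le c\theta_j|z|_{j-1}.\tag{13}$$
The spline spaces are nested, so $A_{j-1}P_j=A_{j-1}$ and $|P_jz|_{j-1}\le|z|_{j-1}$.

*Design.* The product of the determinants in (6) is continuous on a compact set and positive at $I/d_j$. A maximiser therefore exists, and every $L_i\Sigma L_i^T$ is invertible.

For a unit vector $z$, the derivative of the objective in the direction $zz^T-\Sigma$ is nonpositive. By homogeneity,
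$$\sum_i(L_iz)^T(L_i\Sigma L_i^T)^{-1}L_iz\le n(2s+1)2^j|z|_{j-1}^2\qquad(z\in S_j).$$
Since $V_i\succeq2N_jh_j^{2s}L_i\Sigma L_i^T$, this gives
$$\sum_i|V_i^{-1/2}L_iz|^2\le\frac{c\theta_j^2}{j}|z|_{j-1}^2\qquad(z\in S_j).\tag{14}$$

*Regression.* For $z\in S_j$, the restriction of $Az$ to cell $i$ depends only on $L_iz$. Hence $(\Pi_jAz)_i=B_i^*L_iz$ holds exactly for some matrix $B_i^*$. In a recorded period,
$$\mathcal Y_k=\Pi_jA(r_{j-1}-x_d+z_k)+g_k+\sigma\omega_k,$$
where $g_k=\Pi_j[(K_S^*e+K_D^*\dot e)(k+\cdot)]$. By Lemma 1,
$$\sum_k\|g_k\|^2\le c(j/\theta_j+\xi).\tag{15}$$
Given the history up to $t_{j-1}$, the $z_k$ are fixed and the $\omega_{k,i}$ are independent standard Gaussian vectors. The $g_k$ depend on the noise, but only the pathwise bound (15) will be used.

Put $q_{k,i}=V_i^{-1/2}L_iz_k$. Then $\sum_kq_{k,i}q_{k,i}^T=I$, and $\sum_kq_{k,i}=0$ because the probes come in opposite pairs. Consequently
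$$(B_i-B_i^*)V_i^{1/2}=\sum_kg_{k,i}q_{k,i}^T+\sigma\sum_k\omega_{k,i}q_{k,i}^T .\tag{16}$$
The first sum has squared norm at most $\sum_k|g_{k,i}|^2$. The entries of the second sum are standard Gaussian. So are the entries of $K^{-1/2}\sum_k\omega_{k,i}$, where $K\ge2N_j$ is the number of recorded periods.

Stage $j$ has at most $c2^j$ such entries $X$. Let $\xi'$ be the supremum of $(X^2-2j)^+$ over all stages and entries. A union bound gives
$$\mathbb P(\xi'>y)\le\sum_jc2^je^{-j-y/2}\le ce^{-y/2}.$$
Put $\Xi=\xi+\xi'$. By (15), the squared norm of (16) is at most $c(j/\theta_j+\Xi)$ for every $i$. Combining this with (14), applied to $P_jz$, gives
$$\|(A_j-\Pi_jAP_j)z\|^2\le c\theta_j(1+\Xi/j)|z|_{j-1}^2 .$$
Together with (13), this proves (10).

The difference in (11) equals $K^{-1}\sum_k(g_k+\sigma\omega_k)$. Its squared norm is at most
$$\frac{c\,2^j(j/\theta_j+\Xi)}{N_j}\le c\theta_j(1+\Xi/j)h_j^{2s}.\qquad∎$$

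### C. Proof for convergence of the estimates

Set $\Pi_0=0$ and
$$\Delta_j=r_j-x_d,\qquad\nu_j(z)^2=\|\Pi_jAz\|^2+\lambda_j^2\|z\|_H^2 .$$

**Lemma 3.** *There is $Z_0\ge1$, with each moment bounded by a constant, such that for all $j\ge0$ and $z\in H$,*
$$|\Delta_j|_j\le cZ_0\lambda_j,\qquad\nu_j(z)\le cZ_0^s|z|_j .\tag{17}$$
*Almost surely, $r_j\to x_d$ in $H$, $\overline\Theta_j\to\Theta^*$ in $L^2$, and $x_r-x_d\to0$ in $H^2$ over successive periods.*

*Proof. Two recursions.* Define
$$\eta_j=\sup_{z\ne0}\frac{\|(A_j-\Pi_jA)z\|}{\nu_j(z)},\qquad p_j=\frac{|\Delta_j|_j}{\lambda_j}.$$
Then $\eta_0=0$ and $p_0=\|x_d\|_H$. The triangle inequality gives
$$\big||z|_j-\nu_j(z)\big|\le\eta_j\nu_j(z).\tag{18}$$
The projections are nested, so $\nu_{j-1}\le\rho\nu_j$. Hence (10) implies $\eta_j\le\rho\delta_j(1+\eta_{j-1})$.

Let $\Phi_j$ be the quadratic objective in (7). Optimality of $r_j$ gives $\Phi_j(x_d)=\Phi_j(r_j)+|\Delta_j|_j^2$. By (10) and (11),
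$$\|y_j-A_j\Delta_{j-1}\|\le\delta_j\lambda_j(1+\rho p_{j-1}).$$
Therefore
$$p_j^2+\|r_j\|_H^2\le\|x_d\|_H^2+\delta_j^2(1+\rho p_{j-1})^2 .\tag{19}$$
Thus both $w_j=\eta_j$ and $w_j=p_j$ satisfy
$$w_j\le w_0+\rho\delta_j(1+w_{j-1}).\tag{20}$$

*Bounds.* The sequence $\delta_j$ decreases to zero. We have $\rho\delta_j\le1/5$ for $j>j_*$, where $j_*=\lceil c(1+\Xi)^{1/(1+a)}\rceil$. Put $Z_0=(5+5\rho\delta_1)^{j_*}$. Then
$$\log Z_0\le c(1+\Xi)^{1/(1+a)}\log(2+\Xi).$$
The right side is sublinear in $\Xi$, which has an exponential tail. Hence every moment of $Z_0$ is bounded.

For $j\le j_*$, (20) gives $1+w_j\le(1+w_0)(1+\rho\delta_1)^j\le(1+w_0)5^{-j}Z_0$. Induction beyond $j_*$ then gives, for all $j$,
$$1+w_j\le(1+w_0)\big(\tfrac54+5^{-j}Z_0\big).$$
For $w_j=p_j$ this is the first bound in (17).

For the second bound, suppose first that $5^j\ge4Z_0$. Then $\eta_j\le1/2$, and (18) gives $\nu_j(z)\le2|z|_j$. Otherwise $\lambda_j^{-1}\le2^{sj}\le(4Z_0)^s$, and it suffices to use $\nu_j(z)\le(1+\|A\|/\lambda_j)|z|_j$.

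*Limits.* By (17), $\|\Pi_jA\Delta_j\|\to0$. By (19), $\limsup\|r_j\|_H\le\|x_d\|_H$. Every weak cluster point $r$ of $(r_j)$ therefore satisfies $\|r\|_H\le\|x_d\|_H$ and $\Pi_iA(r-x_d)=0$ for all $i$. So $r$ solves (2), and minimality forces $r=x_d$. Weak convergence and the bound on the norms give $r_j\to x_d$ in $H$.

The probes satisfy $\|z_k\|_H\le h_j^s/\lambda_{j-1}\le\theta_j\to0$. Hence $x_r-x_d\to0$ in $H^2$ over both recorded and transition periods.

Since $\eta_j$ is bounded, (20) gives $\eta_j\to0$. Thus $\|A_j-\Pi_jA\|\to0$, and $A_jz\to Az$ for each $z$. Also $A_jr_{j-1}\to Ax_d$, and $y_j\to0$ by (11). With these limits substituted, (8) returns exactly $\Theta^*$. So $\widehat\Theta_j\to\Theta^*$, and $\overline\Theta_j=\widehat\Theta_j$ for large $j$. ∎

### D. Proof of Theorem 1

For $\sigma=0$, (9) shows that $J$ is nonincreasing within each stage. Let $U_j$ be its value just after the overwriting at $t_{j-1}$. Let $D_j\le U_j$ be its decrease over the last period of stage $j$. Then
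$$J_e(t_j)\le U_j-D_j .$$
Over that last period,
$$\int|\varepsilon|^2\le\frac{D_j}\gamma,\qquad\int|\varepsilon|^2|\phi|^2\le\frac{2D_j}\kappa,\qquad\int|\widetilde\Theta|^2\le2\kappa U_j .$$
Since $\dot J_e\le|\varepsilon||\phi||\widetilde\Theta|$, we also have
$$J_e(t_j)\le\int_{t_j-1}^{t_j}\big(J_e+|\varepsilon||\phi||\widetilde\Theta|\big)dt\le c_1\sqrt{D_jU_j},\qquad c_1=2+\frac{\overline m}{2\gamma}.$$

Use the second bound on $J_e(t_j)$ if $D_j\le U_j/(4c_1^2)$, and the first otherwise. In both cases $J_e(t_j)\le(1-1/(4c_1^2))U_j$. Hence
$$U_{j+1}\le\Big(1-\frac1{4c_1^2}\Big)U_j+\frac1{2\kappa}\|\overline\Theta_j-\Theta^*\|^2 .$$
Lemma 3 now gives $U_j\to0$, so $J\to0$. Therefore $\varepsilon\to0$, and $\widetilde\Theta\to0$ in $L^2$ over periods.

From $\dot e+\alpha e=\varepsilon$ we get $e,\dot e\to0$. The limits of $x_r$, $x$ and $\dot x$ follow from Lemma 3. The limit of the force follows from
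$$f-F_d=K_S^*(x-x_d)+K_D^*(\dot x-\dot x_d)\quad\text{a.e.}\tag{21}$$
By (4), $\dot\varepsilon\to0$ in $L^2$ over periods. The claims on $\ddot x=\ddot x_r-\alpha\dot e+\dot\varepsilon$ and on the input (3) follow.

For the converse, put $\bar x_N(\tau)=N^{-1}\sum_{k=0}^{N-1}x(k+\tau)$ on $[0,1]$. These functions are bounded in $H^2(0,1)$, so a subsequence converges weakly there and strongly in $C^1$.

Since $x$ and $\dot x$ are bounded, the endpoint values of $\bar x_N$ differ by $O(1/N)$, as do those of its derivative. The limit is therefore periodic. It solves (2), because Jensen's inequality gives
$$\|F^*+K_S^*\bar x_N+K_D^*\dot{\bar x}_N-F_d\|^2\le R(N)/N\to0.\qquad∎$$

### E. Proof of Theorem 2

Let $t_{j-1}<t\le t_j$. By (21) and Lemma 1,
$$R(t)\le2\int_0^t|K_S^*(x_r-x_d)+K_D^*(\dot x_r-\dot x_d)|^2d\tau+c(j^{1+a}+\Xi).\tag{22}$$
Since $j=O(\log t)$, the three almost sure limits follow from Lemma 3.

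Now let the environment belong to $\mathcal E(b)$. Periodic $H^s$ is an algebra, so $\|(Az)^{(s)}\|\le c\|z\|_H$. By (12), $\|Az\|\le c\nu_i(z)$ for every $i\ge0$.

In a recorded period of stage $j$, we have $|z_k|_{j-1}=h_j^s$. Thus (17) gives
$$\|A(\Delta_{j-1}+z_k)\|\le cZ_0^s\big(|\Delta_{j-1}|_{j-1}+h_j^s\big)\le cZ_0^{s+1}\lambda_j .$$
There are at most $\tau_j$ such periods, and $\tau_j\lambda_j^2\le cj^{1+4a}2^j$.

Each of the $2d_j$ transition periods contributes at most $cZ_0^2$ to (22), since $\|\Delta_i\|_H\le cZ_0$ and $\|z_k\|_H\le1$. Summing over the stages,
$$R(t)\le c(1+\Xi)Z_0^{2s+2}\,j^{1+4a}2^j .$$

For $t\ge2$, the schedule gives $j^{1+2a}2^{(2s+1)j}\le ct$ and $j\le c\log t$. The choice of $a$ makes $(1+2a)/(2s+1)=4a$. Therefore
$$j^{1+4a}2^j\le c\,t^{1/(2s+1)}\log t .$$
Take $Z=c(1+\Xi)Z_0^{2s+2}$. Its moments are bounded by Lemmas 2 and 3. ∎

### F. Proof of Theorem 3

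The proof uses Assouad's hypercube method [14]. Put $k=b/\sqrt n$ and take $K_S^*=K_D^*=-kI$ and $F^*=F_d+g$. Then
$$f-F_d=g-k(x+\dot x).$$
For smooth periodic $g$, Fourier series give a unique periodic $x_d$, and $k^2\|x_d\|_H^2\le\|g\|^2+\|g^{(s)}\|^2$.

Fix a nonzero smooth $\mathbb R^n$-valued function $\psi$, supported in $(0,1)$, with
$$\|\psi\|^2+\|\psi^{(s)}\|^2\le k^2,\qquad\|\psi\|^2\le\sigma^2/4 .$$
Let $N=\lfloor t\rfloor$ and $m=\lceil N^{1/(2s+1)}\rceil$. For $\omega\in\{-1,1\}^m$, extend periodically the function
$$g_\omega(\tau)=m^{-s}\sum_{i=1}^m\omega_i\psi(m\tau-i+1),\qquad0\le\tau\le1 .$$
All the resulting environments belong to $\mathcal E(b)$. If $\omega$ and $\omega'$ differ only in coordinate $i$, then
$$D:=\int_0^N|g_\omega-g_{\omega'}|^2d\tau=4Nm^{-2s-1}\|\psi\|^2\le\sigma^2 .$$

The two closed loops differ by a deterministic shift of $W$. By Girsanov's theorem and uniqueness in law, the laws of the two motions on $[0,N]$ have relative entropy at most $D/(2\sigma^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

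Let $\ell_{\omega,i}$ be the integral of $|g_\omega-k(x+\dot x)|^2$ over the times in $[0,N]$ whose phase lies in $[(i-1)/m,i/m)$. Every motion satisfies $\ell_{\omega,i}+\ell_{\omega',i}\ge D/2$. Hence
$$\mathbb E_\omega\ell_{\omega,i}+\mathbb E_{\omega'}\ell_{\omega',i}\ge D/4 .$$
Averaging over $\omega$ and summing over $i$ gives
$$\max_\omega\mathbb E_\omega R(t)\ge\frac{mD}8=\tfrac12\|\psi\|^2Nm^{-2s}\ge c_0\,t^{1/(2s+1)}.\qquad∎$$

## References

[1] Y. Li and E. Burdet, "Dynamic analysis of simultaneous adaptation of force, impedance and trajectory," arXiv:1605.07834, 2016.

[2] C. Yang, G. Ganesh, S. Haddadin, S. Parusel, A. Albu-Schäffer and E. Burdet, "Human-like adaptation of force and impedance in stable and unstable interactions," *IEEE Trans. Robotics*, vol. 27, 2011.

[3] J.-J. E. Slotine and W. Li, "On the adaptive control of robot manipulators," *Int. J. Robotics Research*, vol. 6, 1987.

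[4] J.-X. Xu, "A new periodic adaptive control approach for time-varying parameters with known periodicity," *IEEE Trans. Automatic Control*, vol. 49, 2004.

[5] A. De Luca and R. Mattone, "Sensorless robot collision detection and hybrid force/motion control," *Proc. IEEE ICRA*, 2005.

[6] H.-F. Chen and L. Guo, *Identification and Stochastic Adaptive Control*. Birkhäuser, 1991.

[7] H.-F. Chen, "Almost sure convergence of iterative learning control for stochastic systems," *Science in China, Series F*, vol. 46, 2003.

[8] T. Lattimore and A. György, "A second-order method for stochastic bandit convex optimisation," arXiv:2302.05371, 2023.

[9] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canadian J. Mathematics*, vol. 12, 1960.

[10] H. W. Engl, M. Hanke and A. Neubauer, *Regularization of Inverse Problems*. Kluwer, 1996.

[11] Y. Li, G. Ganesh, N. Jarrassé, S. Haddadin, A. Albu-Schäffer and E. Burdet, "Force, impedance, and trajectory learning for contact tooling and haptic identification," *IEEE Trans. Robotics*, vol. 34, pp. 1170–1182, 2018.

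[12] B. Yao and M. Tomizuka, "Adaptive robust motion and force tracking control of robot manipulators in contact with compliant surfaces with unknown stiffness," *J. Dynamic Systems, Measurement, and Control*, vol. 120, 1998.

[13] J. Roy and L. L. Whitcomb, "Adaptive force control of position/velocity controlled robots: theory and experiment," *IEEE Trans. Robotics and Automation*, vol. 18, 2002.

[14] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
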